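# Tail Breakup of Almost Piecewise-Linear Equilibria for Witsenhausen's Problem with Cheap Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Witsenhausen's problem can be read as a game in which a leader sees a Gaussian state of variance $\sigma^2$ and a follower sees the leader's action through unit Gaussian noise. Ajorlou and Jadbabaie described equilibria of this game as *slopey quantizers*, with finitely many smooth and nearly flat segments, the last of which is a half-line. We determine how far out this description can hold. Let $r\le 1/2$ be the leader's weight on the state, and let $n=1/(r\sigma)$ be large. Take any equilibrium in which the leader's strategy jumps by at least $\ln^2 n$ at a threshold in $[0,\sigma\ln n]$ and rises by at most $10r(\sigma+d)$ over any distance $d$ past it. We prove that beyond the threshold the strategy is analytic, with slope $(1+o(1))r$, up to $\sigma\exp(n/\ln^7 n)$. It jumps again before $\sigma\exp(Cn\ln n)$, and it has infinitely many jumps, of unbounded height. Such equilibria exist when $\frac12\le r\sigma^2\le1$ and $\sigma$ is large. In that regime, it follows that the finite-level classes of Ajorlou and Jadbabaie contain no equilibrium.

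## I. Introduction

Witsenhausen [1] showed that two controllers with a common quadratic cost, linear dynamics and Gaussian noise may need nonlinear strategies. Quantizers can beat linear strategies by an unbounded factor [2], and the better of the two families is within a constant factor of the optimum [3]. Numerical searches return staircases with gently sloping steps [4]–[6].

For the global optimum, part of this picture has been proved. Wu and Verdú [7] showed that the optimal first controller has a real analytic left inverse. Lu and Li [8] determined when it is linear, and Quartz et al. [9] established its staircase shape near the origin at the benchmark parameters. Etesami and Touri [10] showed that it has no closed form unless it is linear. They also report theorems of Zhang and of Ganz that it has infinitely many jumps in large parameter ranges [10, Sec. 1.4].

Less is known about equilibria, or person-by-person optimal pairs, which cannot be tested against simultaneous changes of both controllers. The work closest to ours is that of Ajorlou and Jadbabaie [11]. They consider strategies with $2m+1$ smooth segments near a Lloyd–Max quantizer, and state that each of their classes contains an equilibrium which is a local minimum of the cost. On the unbounded last segment, their slope estimate reaches states of size $O(\sigma^2)$. Beyond that they keep only a linear upper bound.

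In this paper we ask how far the last segment really extends. In the regime of [11], with $\sigma$ large, the answer is $\exp(\sigma^{1+o(1)})$. An equilibrium of their type stays analytic and nearly flat up to that distance, and then breaks into infinitely many pieces. So their slope estimate, with a wider tolerance, holds on an exponentially longer range, but it cannot hold on the whole half-line. Since their classes require smoothness on the half-line, their existence theorem is not correct as stated.

The main idea is that the equilibrium conditions carry information outward. Let $r$ be the leader's weight on the state and let $n=1/(r\sigma)$. The leader's actions at distance $s$ from the last level determine the follower's estimates at distance about $n^2s$, and these determine the leader's actions there. After rescaling, one such step multiplies a perturbation by about $n^{-2}$ and differentiates it twice. The last threshold leaves a trace of the form $\exp(-Kn\zeta^2/2)$, where $\zeta$ is the rescaled action and $K$ is a large constant. This trace is tiny, but so steep that each step multiplies it by about $K^2$.

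The key difficulty is to follow an exponentially small term through order $n$ nonlinear steps, each of which loses derivatives. We do this in complex domains, by comparison with a reference solution from which the threshold has been removed. That gives a lower bound on the trace. If there were no further large jumps, convexity would let us run the recursion inward and obtain a smaller upper bound.

Loss of derivatives is a classical feature of functional differential equations of advanced type [12]; see [13] for equations with a rescaled argument. The analytic left inverse comes from [7], and entire functions were applied to another Gaussian signaling game in [14].

## II. Model

We use the game of [11]. The leader observes $\theta\sim N(0,\sigma^2)$ and plays $a_L(\theta)$. The follower observes $a_L(\theta)+Z$, where $Z\sim N(0,1)$ is independent of $\theta$. A pair $(a_L,a_F)$ is an *equilibrium* if, for all $y$ and $\theta$,

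$$
\begin{aligned}
a_F(y)&=\mathbb E[a_L(\theta)\mid a_L(\theta)+Z=y],\\
a_L(\theta)&\in\arg\min_a\ \big\{r(\theta-a)^2+(1-r)\,\mathbb E(a-a_F(a+Z))^2\big\}.
\end{aligned}\tag{1}
$$

These are the person-by-person optimal pairs of [1] with $k^2=r/(1-r)$. Adding the optimality inequalities of two states shows that $a_L$ is nondecreasing. By continuity, $a_L(\theta\pm)$ are also minimizers in (1).

Throughout, $0<r\le\frac12$ and $n=1/(r\sigma)$ is large. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The letter $C$ and the symbol $O(\cdot)$ involve absolute constants only, and $o(\cdot)$ is uniform as $n\to\infty$.

By the intermediate value theorem, there is a $\lambda\in[r,2r]$ with

$$
\frac r\lambda=1-(1-r)(2\mu-\mu^2),\qquad \mu=\frac{\rho^2}{1+\rho^2},\qquad \rho=\lambda\sigma. \tag{2}
$$

The pair $a_L=\lambda\theta$, $a_F=\mu y$ is then a linear equilibrium. Both $n\rho=\lambda/r$ and $n^2\mu$ equal $1+O(n^{-2})$.

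## III. Equilibria with a Flat Tail

We study equilibria for which some threshold $b$ has the following two properties.

**Property 1.** $0\le b\le\sigma\ln n$ and $a_L(b+)-a_L(b-)\ge\ln^2n$.

**Property 2.** $a_L(\theta)-a_L(b+)\le10r(\sigma+\theta-b)$ for all $\theta>b$.

We assume no symmetry, no smoothness, and nothing else about the strategy to the left of $b$.

**Theorem 1.** *There are absolute constants $n_0$ and $C_0$ such that, if $r\le\frac12$ and $n\ge n_0$, every equilibrium with Properties 1 and 2 satisfies the following.*

*i) On $(b,\ \sigma\exp(n/\ln^7n))$, the strategy $a_L$ is real analytic and $|a_L'/r-1|\le n^{-1/3}$.*

*ii) It has a jump of height greater than $1$ in $(b,\ \sigma\exp(C_0n\ln n))$.*

*iii) It has infinitely many jumps in $(b,\infty)$, and their heights are unbounded.*

*Proof.* See the appendix. ∎

The linear equilibrium (2) has Property 2 and no jumps, so Property 1 cannot simply be dropped. The next result shows that the two properties do occur together.

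**Theorem 2.** *If $\frac12\le r\sigma^2\le1$ and $\sigma$ is sufficiently large, there is an equilibrium with Properties 1 and 2 for $b=0$.*

*Proof.* See the appendix. ∎

## IV. Consequences for Slopey Quantizers

Let $\frac12\le r\sigma^2\le1$, so that $\sigma\le n\le2\sigma$. Denote by $c_k^{\rm Q}$ the levels of the $(2m+1)$-level Lloyd–Max quantizer for $\theta$, and put $x_k^{\rm Q}=(c_k^{\rm Q}-c_{k-1}^{\rm Q})/2$. Call $m$ *admissible* if $m\ge25$ and $x_1^{\rm Q}>2\sqrt{2\ln\sigma}+5$.

A member of the class $A_L^m$ of [11] is odd and increasing, and has $2m+1$ segments, the last being $[b_m,\infty)$. Among other conditions:

- It is smooth on each segment.
- The $k$th segment contains a fixed point $c_k$ with $|c_k-c_k^{\rm Q}|\le2.9$.
- Its slope lies within $r(1\pm r^2\sigma^2/2)$ on the bounded segments and on $(b_m,\theta_0)$, where $\theta_0=c_m+\sqrt e\,\sigma(x_m^{\rm Q}+3)$.
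- It is at most $c_m+3r(\theta-c_m)$ for $\theta>\theta_0$.

Let $\tilde A_L^m$ be the larger class in which smoothness is not required for $|\theta|\ge\theta_0$.

**Theorem 3.** *Let $\frac12\le r\sigma^2\le1$, let $\sigma$ be sufficiently large, and let $m$ be admissible. Every equilibrium with $a_L\in\tilde A_L^m$ has infinitely many jumps. The infimum $\theta_*$ of its jump points beyond $b_m$ satisfies $\ln\theta_*=\sigma^{1+o(1)}$. In particular, $A_L^m$ contains no equilibrium strategy.*

*Proof.* See the appendix. ∎

Theorem 1 of [11] asserts that $A_L^m$ contains an equilibrium. The discrepancy can be traced to their Lemma 14, which bounds the best response in the far tail but does not show that it is continuous there. Our result does not contradict existence or local optimality in $\tilde A_L^m$, nor their cost estimates. The new jumps lie in a tail of doubly exponentially small probability.

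## V. Best Response Analysis

Fix an equilibrium with Properties 1 and 2. Put $c=a_L(b+)$, $t=\theta/\sigma$, $\beta=b/\sigma$ and $t_0=c/\sigma$. Let $X=X(t)=a_L(\sigma t)-c$ and $g(y)=a_F(c+y)-c$. Then

$$
X\le-\ln^2n\quad(t<\beta),\qquad 0\le X\le\frac{10}n(1+t-\beta)\quad(t>\beta). \tag{3}
$$

Write $\mathbb P_y,\mathbb E_y$ for the posterior given $X+Z=y$, and define

$$
M(y)=\mathbb E\,e^{yX-X^2/2},\qquad L=\ln M,\qquad B(x)=\int\big[xg(y)-\tfrac12g(y)^2\big]\phi(y-x)\,dy. \tag{4}
$$

Bayes' rule gives $g=L'$ and $g'(y)=\operatorname{Var}_yX$. Up to a constant, the loss of type $t$ from action $x$ is

$$
(x-x^*)^2-2(1-r)B(x),\qquad x^*=(t-t_0)/n. \tag{5}
$$

Its derivative is $2(T(x)-t)/n$, where

$$
T(x)=t_0+n[x-(1-r)B'(x)],\qquad B'(x)=\int\big[g+(x-g)g'\big](y)\,\phi(y-x)\,dy. \tag{6}
$$

Thus $T(X(t\pm))=t$, and $X$ is strictly increasing.

Let $Q(x)=\sup\{t:X(t)\le x\}$, so that $\mathbb P(X\ge x)=\bar\Phi(Q(x))$. A *gap* is a nonempty interval $(X(t-),X(t+))$ with $t>\beta$. At points $x\ge0$ outside the gaps, $Q(x)=T(x)$. Both ends of a gap are optimal for the same type, so $T$ takes the same value at both ends, and $T-Q$ has integral zero over the gap.

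We begin with coarse bounds. The first also justifies the differentiation in (6).

**Lemma 1.**

*i) For real $y$, $|g(y)|\le C(|y|+\ln n)$ and $0<g'(y)\le C(y^2+\ln^2n)$. If $y\ge-\frac14\ln^2n$, then $|g(y)|\le\mathbb E_y|X|\le C(n+|y|)/n^2$.*

*ii) $T$ is entire and $|t_0|\le C\ln n$. For complex $|x|\le1$, $T(x)=\beta+\tau x+O(|x|^2)$ and $T'(x)=\tau+O(|x|)$, where $\tau=n+O(1)$. No gap meets $[0,\frac1{100}]$.*

*iii) $Q(x)=nx(1+o(1))$ for $x\ge n^{-0.6}$, and $Q(x)=nx(1+O(1/n))$ for $x\ge n$.*

*iv) If $n\le x\le y/2$, then $M(y)\ge\frac12e^{xy-x^2/2}\bar\Phi(Q(x))$. If $y\ge n^3$, then $g(y)\ge y/(3n^2)$. If $x\ge n^{1.4}$, then $n^2x/C\le g^{-1}(x)\le3n^2x$.*

*Proof.* See the appendix. ∎

The next lemma says that a gap around $g(y)$ forces a longer gap near $y$.

**Lemma 2.** *Let $y\ge n^{3.3}$ and $1\le G\le y/n$. Suppose that no gap longer than $G$ meets $[y/2,2y]$. Then $|g(y_1)-g(y_2)|\le C(|y_1-y_2|+G)/n$ on $[3y/4,3y/2]$, and $\mathbb P_y(|X-g(y)|<G/4)\ge\frac12$.*

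*Proof.* See the appendix. ∎

To locate a first gap, we rescale. For a scale $s>0$ put $s'=s/\mu$, $N=s/\sqrt\mu$ and $H=N^{1/4}$. With $L^*$ the convex conjugate of $L$, define

$$
\begin{gathered}
v_s(\zeta)=\frac\rho sT(s\zeta)-\zeta,\qquad q_s(\zeta)=\frac\rho sQ(s\zeta)-\zeta,\qquad u_s(\zeta)=\frac{g(s'\zeta)}s-\zeta,\\
\chi_s(\zeta)=\frac{L(s'\zeta)}{N^2}-\frac{\zeta^2}2,\qquad \pi_s(\zeta)=\frac{L^*(s\zeta)}{N^2}-\frac{\zeta^2}2 .
\end{gathered}\tag{7}
$$

The functions $\chi_s+\zeta^2/2$ and $\pi_s+\zeta^2/2$ are convex conjugates, and $\chi_s'=u_s$. Hence, for real arguments,

$$
\chi_s(\zeta)=\sup_z\big[-\tfrac12(z-\zeta)^2-\pi_s(z)\big],\qquad \pi_s'(z+u_s(z))=-u_s(z). \tag{8}
$$

For a function $v$, let

$$Dv(z)=(zv(z))',\qquad \psi(z)=(1-\mu)\big(zv+\tfrac12v^2\big),\qquad \Psi(z)=\tfrac12(z-\zeta)^2+\psi(z).$$

Where $q_s=v_s$ on an interval, $X$ has density $\phi(T)T'$. There, with $v=v_s$,

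$$
\mathbb E\big[e^{s'\zeta X-X^2/2};\,X/s\in dz\big]=\frac s{\rho\sqrt{2\pi}}\,e^{N^2(\zeta^2/2-\Psi(z))}(1+v'(z))\,dz. \tag{9}
$$

Put $\kappa_0=n\rho(1-r)\mu$ and $\kappa=(1-\mu)^2\kappa_0$. Substituting (7) into (6) and using (2), we get, with $u=u_s$ and for all complex $\zeta$,

$$
v_{s'}(\zeta)=\frac{\rho t_0}{s'}-\kappa_0\int_{\mathbb R}\big[(1-\mu)Du-(z-\zeta+\mu u)u'\big](z)\ s'\phi(s'(z-\zeta))\,dz. \tag{10}
$$

We now define local versions of the two best responses. Let $\zeta_*$ be the critical point of $\Psi$ obtained by iterating $z\mapsto\zeta-\psi'(z)$ from $\zeta$. Set

$$
\mathcal F_sv(\zeta)=\frac{\int(z-\zeta)e^{-N^2\Psi}(1+v')\,dz}{\int e^{-N^2\Psi}(1+v')\,dz},
$$

with both integrals over the segment $[\zeta_*-H/N,\ \zeta_*+H/N]$. Let $\mathcal G_su(\zeta)$ be the right side of (10) with $\mathbb R$ replaced by $[\zeta-H/s',\ \zeta+H/s']$, and let $\mathcal R_s=\mathcal G_s\mathcal F_s$. We use these operators under the conditions

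$$
s\ge n^{-0.6},\qquad N^{-1/2}\le\delta\le\tfrac1{100},\qquad \epsilon:=R\eta/\delta^2\le n^{-0.1}. \tag{11}
$$

**Lemma 3.** *Let $v$ be holomorphic, with $|v|\le\eta$, on the disc of radius $\delta$ about $\zeta$. Let $R\ge1+|\zeta|$ and assume (11). Then $\mathcal F_sv(\zeta)$ and $\mathcal R_sv(\zeta)$ are well defined. They are holomorphic in $\zeta$ and in any parameter on which $v$ depends holomorphically. Moreover, $|\mathcal F_sv(\zeta)|\le C\epsilon\delta$ and*

$$
\Big|\mathcal R_sv(\zeta)-\frac{\rho t_0}{s'}-\kappa D^2v(\zeta)\Big|\le C\mu R\epsilon\,(\epsilon+N^{-1/2}). \tag{12}
$$

*Proof.* See the appendix. ∎

For a closed interval or a point $I\subset[1,5]$, define the convex set

$$I^\gamma=\{\zeta\in\mathbb C:\ \operatorname{dist}(\operatorname{Re}\zeta,I)+2|\operatorname{Im}\zeta|\le\gamma\}.$$

Its $\delta$-neighborhood lies in $I^{\gamma+3\delta}$. On these sets the equilibrium follows the local operators very closely.

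**Lemma 4.** *Let $0<\gamma\le\frac1{10}$ and assume (11) with $R=7$. Suppose that $|v_s|\le\eta$ on $I^{\gamma+10\delta}$, and that $q_s=v_s$ and $|\chi_s|\le\delta^2/100$ at the real points of $I^{\gamma+5\delta}$. Then*

$$|u_s-\mathcal F_sv_s|+|v_{s'}-\mathcal R_sv_s|\le e^{-\sqrt N/5}\quad\text{on }I^\gamma .$$

*Proof.* See the appendix. ∎

Fix a large absolute constant $K$, and put

$$
\omega=Kn,\qquad s_j=\sqrt\omega\,\mu^{1/2-j},\qquad J_0=\Big\lfloor\frac{3\omega}{4\ln K}\Big\rfloor,\qquad J=\Big\lfloor\frac{7\omega}{2\ln K}\Big\rfloor .
$$

We write $v_j$ for $v_{s_j}$, and similarly for the other objects. The constants $C$ do not depend on $K$. We choose $K$ first and then take $n$ large. In particular, we may assume $C^J\le e^{\omega/10}$ for each constant $C$ that occurs.

The next lemma starts the recursion and isolates the trace of the threshold.

**Lemma 5.**

*i) $|\rho T(x)-x|\le n^{-0.45}|x|$ if $n^{-0.51}\le|x|\le n^{1.51}$ and $|\arg x|\le\ln^{-6}n$.*

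*ii) There is a holomorphic function $v_1^\circ$ on $|\zeta|\le\ln n$, bounded by $n^{-2.3}$, such that*

$$E_1(\zeta):=v_1(\zeta)-v_1^\circ(\zeta)=\exp\big(-\omega\zeta^2/2+o(\omega)\big)\quad\text{on }[2,5]^{1/10},$$

*with a holomorphic exponent.*

*Proof.* See the appendix. ∎

The remaining three lemmas are proved under the following hypothesis, which they will refute:

$$
\text{no gap longer than }1\text{ meets }[s_1/2,\ s_{J+2}]. \tag{13}
$$

Under (13), the equilibrium conditions can be read inward using real estimates only.

**Lemma 6.** *Assume (13). For $1\le j\le J$ and $\zeta,\zeta'\in[\frac12,6]$,*

$$
\pi_j(\zeta)=(1-\mu)\big(\zeta q_j+\tfrac12q_j^2\big)+O(1/s_j),\qquad q_{j+1}(\zeta)\le Cn^{-2}, \tag{14}
$$

$$
\int_\zeta^{\zeta'}q_{j+1}=-\kappa_0\Big[(1-\mu)zu_j(z)-\tfrac\mu2u_j(z)^2\Big]_{\zeta}^{\zeta'}+O(1/s_{j+1}). \tag{15}
$$

*Proof.* See the appendix. ∎

Let $\|F\|=\max_{2\le\zeta\le5}e^{\omega\zeta}|F(\zeta)|$. The outward recursion gives a lower bound in this norm.

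**Lemma 7.** *Assume (13). Then $\|q_{J_0}\|\ge e^{1.2\omega}$. Moreover,*

$$
|\pi_j(\zeta)|+|u_j(\zeta)|\le e^{-5\omega}\qquad\text{for }J_0\le j\le J\text{ and real }|\zeta-5|\le\tfrac1{200}. \tag{16}
$$

*Proof.* See the appendix. ∎

The inward recursion gives an incompatible upper bound.

**Lemma 8.** *Assume (13). Then $\|q_{J_0}\|\le e^{\omega}$.*

*Proof.* See the appendix. ∎

## VI. Conclusions

For $r\le\frac12$ and small $r\sigma$, one well-separated threshold followed by a flat tail (Properties 1 and 2) forces an equilibrium to jump infinitely often. In the regime of [11], the last segment persists up to $\exp(\sigma^{1+o(1)})$ and no further. We have not optimized $n_0$ or the logarithmic factors. Whether every nonlinear equilibrium has infinitely many jumps remains open.

## Appendix

### Proof of Lemma 1

i) Put $\Delta=\ln^2n$ and $p=\bar\Phi(\beta)\ge e^{-\Delta}$. Split $M=M_++M_-$ according to whether $t>\beta$ or $t<\beta$. Given $t>\beta$, the overshoot $t-\beta$ is stochastically smaller than $|Z|$. So (3) and Jensen's inequality give

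$$
p\,e^{-C(|y|/n+1/n^2)}\le M_+(y)\le p\,e^{C(1+y^2/n^2)}. \tag{17}
$$

Since $\ln M_+$ is convex, comparing its values at distance $n+|y|$ gives $0\le M_+'/M_+\le C(n+|y|)/n^2$.

Let $y\ge-\Delta/4$. Then $M_+(y)\ge p/2$, because $M_+$ increases. Also $yx-x^2/2\le-x^2/4$ for $x\le-\Delta$, so $M_-+|M_-'|\le e^{-\Delta^2/5}$. This bounds $\mathbb E_y|X|=(M_+'-M_-')/M$.

For arbitrary $y$, Jensen's inequality and (17) give

$$\exp\big(\tfrac12\mathbb E_y(X-y)^2\big)\le\mathbb E_ye^{(X-y)^2/2}=e^{y^2/2}/M(y)\le e^{C(y^2+\Delta)},$$

which bounds both $g$ and $g'$.

ii) By i) and (4), $B$ is entire and $|B|\le C/n$ on $|x|\le2$. Its first three derivatives are therefore $O(1/n)$ on $|x|\le1$. Since $T(0)=\beta$, we get $t_0=\beta+O(1)$ and the two expansions.

For $\beta<t\le\beta+n/20$, (3) puts $X(t)$ in $[0,1]$, where $T$ is strictly increasing. Hence $X=T^{-1}$ for these types, and their actions cover $(0,\frac1{100}]$.

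iii) For $x\le\frac1{100}$, use ii). For $x\ge0$, part i) gives $|B(x)|\le C(1+x)(n+x)/n^2$. If $x^*\ge\frac1{400}$, then $0\le X(t\pm)\le11x^*$ by (3). Comparing the losses (5) at $X(t\pm)$ and $x^*$ yields

$$(X(t\pm)-x^*)^2\le Cx^*(n+x^*)/n^2 .$$

Inverting, $Q(x)=nx\,[1+O((nx)^{-1/2}+n^{-1})]$ for $x\ge\frac1{200}$.

iv) The function $z\mapsto yz-z^2/2$ increases on $[x,y]$, and $\mathbb P(x\le X\le y)\ge\frac12\bar\Phi(Q(x))$ by iii). This proves the first claim. Taking $x=y/n^2$ gives $L(y)\ge y^2/(3n^2)$. Since $L$ is convex and $L(0)\le0$, the second claim follows. The third follows from the second and i), because $g(n^3)\le Cn$. ∎

### Proof of Lemma 2

On $[y/4,4y]$ we have $0\le g\le y/4$. So (6) and Lemma 1 i) give, without any assumption on gaps,

$$
B'(x)\ge\frac y4\,\mathbb E[g'(x+Z);\,-1\le Z\le0]-1\qquad(y/2\le x\le3y). \tag{18}
$$

Let $p\in[y/2,2y]$ lie outside the gaps. It is optimal for a type with $x^*=p+O(y/n)$, by Lemma 1 iii). Comparing $p$ with $p+3G$ in (5) gives $B(p+3G)-B(p)\le CGy/n$. Integrating (18) over $[p,p+3G]$, we obtain $g(p+2G)-g(p)\le CG/n$.

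Every subinterval of $[3y/4,3y/2]$ of length $G$ lies in some such $[p,p+2G]$. This proves the first claim. For $h=8/G$ it implies

$$\ln\mathbb E_ye^{\pm h(X-g(y))}=L(y\pm h)-L(y)\mp hg(y)\le Ch(h+G)/n\le C/n .$$

Markov's inequality now gives $\mathbb P_y(|X-g(y)|\ge G/4)\le2e^{-2+C/n}<\frac12$. ∎

### Proof of Lemma 3

On the concentric disc of radius $0.9\delta$, Cauchy's estimates give $|\psi'|\le C\epsilon\delta$ and $|\psi''|+|v'|\le C\epsilon$.

Evaluate $\mathcal F_sv$ at any point of the concentric disc of radius $\delta/2$. The iteration defining $\zeta_*$ is a contraction and moves the point by $O(\epsilon\delta)$. Also $H/N=o(\delta)$. For $z=\zeta_*+w/N$ with $-H\le w\le H$,

$$e^{-N^2(\Psi(z)-\Psi(\zeta_*))}(1+v'(z))=e^{-w^2/2+O(\epsilon w^2)}(1+O(\epsilon)).$$

This weight has integral $\sqrt{2\pi}+o(1)$ and first moment $O(\epsilon)$. Hence, on that disc,

$$u:=\mathcal F_sv=-\psi'(\zeta_*)+O(\epsilon/N)=-(1-\mu)Dv+O\big(\epsilon\delta(\epsilon+N^{-1/2})\big),$$

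and in particular $u=O(\epsilon\delta)$.

At $z=\zeta+w/s'$, Cauchy's estimates show that the bracket in (10) equals

$$(1-\mu)Du(\zeta)+O\big(R\epsilon|w|/(\delta s')+\epsilon^2\delta\big).$$

They also give $Du(\zeta)=-(1-\mu)D^2v(\zeta)+O(R\epsilon(\epsilon+N^{-1/2}))$. Since $1/(\delta s')\le N^{-1/2}$ and $\int_{-H}^H\phi=1-O(1/N)$, we obtain (12). Every step of the construction preserves holomorphic dependence. ∎

### Proof of Lemma 4

*The follower.* Let $\zeta=\zeta_1+i\zeta_2\in I^{\gamma+3\delta}$ and $\ell=2|\zeta_2|+\delta$. We split $M(s'\zeta)$ and $M'(s'\zeta)/s$ according to whether $|X/s-\zeta_1|\le\ell$.

On the inner part use (9). Deform the interval to the polygon with vertices

$$\zeta_1-\ell,\qquad \zeta_*-H/N,\qquad \zeta_*+H/N,\qquad \zeta_1+\ell .$$

Since $\zeta_*-\zeta=o(\delta)$, the polygon lies in $I^{\gamma+5\delta}$, where $\Psi''=1+o(1)$ and $v_s'=o(1)$. The middle side contributes to $M(s'\zeta)$ a term of modulus

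$$\exp\big(N^2[\tfrac12(\zeta_1^2-\zeta_2^2)+o(\delta^2)]\big).$$

On the other two sides $|\operatorname{Im}(z-\zeta_*)|\le\frac12|\operatorname{Re}(z-\zeta_*)|$, so $\operatorname{Re}(\Psi(z)-\Psi(\zeta_*))\ge\frac14|z-\zeta_*|^2$. Their relative contribution is $O(e^{-H^2/4})$.

On the outer parts, Chernoff's bound gives

$$
\begin{aligned}
\mathbb E\big[(1+|X|/s)\,e^{s'\zeta_1X-X^2/2};\ \pm(X/s-\zeta_1)>\ell\big]
&\le CM(s'(\zeta_1\pm\ell))\,e^{\mp N^2\ell(\zeta_1\pm\ell)}\\
&\le C\exp\big(N^2[\tfrac12(\zeta_1^2-\ell^2)+\delta^2/100]\big).
\end{aligned}
$$

Relative to the middle side, this is at most $e^{-N^2\delta^2/3}\le e^{-N/3}$. Therefore $u_s$ is holomorphic on $I^{\gamma+3\delta}$ and equals $\mathcal F_sv_s+O(e^{-H^2/4})$ there.

*The leader.* For $\zeta\in I^\gamma$, deform the part $[\zeta_1-\ell,\zeta_1+\ell]$ of the path in (10) in the same way, now through $\zeta\pm H/s'$. Off the middle side, including on the rest of the real axis,

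$$|\phi(s'(z-\zeta))|\le e^{-s'^2|z-\zeta|^2/4}.$$

The bracket is at most $(N(1+|z|))^C$, by Lemma 1 i) and the follower's step. These parts thus contribute at most $N^Ce^{-H^2/4}$. On the middle side, replacing $u_s$ by $\mathcal F_sv_s$ costs $O(\delta^{-1}e^{-H^2/4})$. As $H^2=\sqrt N$, the lemma follows. ∎

### Proof of Lemma 5

We remove the threshold by continuing the density of $X$ to the left of $0$. Let $h=n^{-0.4}$ and

$$M_0(y)=\int_{-h}^he^{xy-x^2/2}\phi(T(x))T'(x)\,dx .$$

For complex $|x|\le2h$, Lemma 1 ii) shows that the integrand is $\tau e^{xy}\phi(\beta+\tau x)(1+O(n^{-0.2}))$.

For $|y|\le n^{1.55}$, move the path to the line $\operatorname{Im}x=\operatorname{Im}y/\tau^2$ and complete the square. The vertical sides are negligible because $\tau h\gg|y|/\tau+\beta$. We get

$$
M_0(y)=\exp\Big(\frac{y^2}{2\tau^2}-\frac{\beta y}\tau\Big)(1+o(1)). \tag{19}
$$

Suppose also that $|y|\ge n\ln^2n$ and $|\arg y|\le\frac12$. Then $|y|\gg\tau(1+\beta)$, so the integral over $[-h,0]$ is $(1+o(1))\tau\phi(\beta)/y$. The event $X<0$ contributes at most $e^{-n}$ to $M(y)$. By (17), the event $X>h$ contributes at most $e^{-hn^{1.55}}M_+(2n^{1.55})\le e^{-n}$. Thus

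$$
M(y)=M_0(y)-(1+o(1))\,\frac{\tau\phi(\beta)}y=M_0(y)(1+o(1)). \tag{20}
$$

i) We claim that $g$ is holomorphic, with $|g(y)|\le n^{-0.9}(1+|y|)$, for $|y|\le\frac12n^{1.55}$ and $|\arg y|\le2\ln^{-6}n$.

For $|y|\ge2n\ln^2n$ this follows from (19), (20) and Cauchy's estimate. For smaller $|y|$, Lemma 1 i) gives $\mathbb E_{\operatorname{Re}y}|X|\le C\ln^2n/n$. Hence $|M(y)/M(\operatorname{Re}y)-1|\le|\operatorname{Im}y|\,\mathbb E_{\operatorname{Re}y}|X|=o(1)$, and $|g(y)|\le2\mathbb E_{\operatorname{Re}y}|X|$.

Let $x$ lie in this sector with $\frac12\le|x|\le n^{1.52}$. In (4), replace the interval with ends $\operatorname{Re}x\pm2|\operatorname{Im}x|$ by the two segments joining these ends to $x$. Then $|\phi(y-x)|\le e^{-|y-x|^2/4}$ on the whole path, so $|B(x)|\le Cn^{-0.9}|x|^2$. Cauchy's estimate and (6) prove i) for $|x|\ge1$. For $|x|\le1$, use Lemma 1 ii).

ii) Put $u^\circ(\zeta)=\omega^{-1}\frac d{d\zeta}\ln M_0(s_1\zeta)-\zeta$. By (19), $\ln M_0(s_1\zeta)=\omega\zeta^2/2+O(\sqrt\omega\ln^2n)$ for $|\zeta|\le3\ln n$. So $|u^\circ|+|(u^\circ)'|\le n^{-0.45}$ for $|\zeta|\le2\ln n$.

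Define $v_1^\circ$ by the right side of (10) with $s'=s_1$, $u=u^\circ$ and path $[\zeta-n/s_1,\ \zeta+n/s_1]$. Then $|v_1^\circ|\le n^{-2.3}$ for $|\zeta|\le\ln n$.

Call a function *Gaussian* if it is $\exp(-\omega\zeta^2/2+o(\omega))$ with a holomorphic exponent. On any smaller set $[2,5]^\gamma$, such a function has logarithmic derivative $-\omega\zeta+o(\omega)$, so its derivative is Gaussian too. By (19) and (20), $\ln(M/M_0)(s_1\zeta)$ is Gaussian on $[2,5]^{1/2}$. Since $s_0s_1=\omega$, the difference $U=u_{s_0}-u^\circ$ and its derivative are Gaussian on $[2,5]^{1/3}$.

For $\zeta\in[2,5]^{1/10}$, the leader's step in the proof of Lemma 4 shows that shortening the path in (10) to $[\zeta-n/s_1,\ \zeta+n/s_1]$ changes $v_1(\zeta)$ by at most $e^{-n^2/5}$. At $z=\zeta+w/s_1$, the brackets for $u_{s_0}$ and $u^\circ$ differ by

$$(1+o(1))\,zU'(z)=(1+o(1))\,\zeta U'(\zeta)\,e^{O(|w|\omega/s_1)}.$$

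As $\omega/s_1=o(1)$, we obtain $E_1=-(1+o(1))\kappa_0\zeta U'(\zeta)$, which is Gaussian. ∎

### Proof of Lemma 6

Let $x=s_j\zeta$. Lemma 1 iv), with $y=g^{-1}(x)$, gives

$$L^*(x)\le x^2/2-\ln\bar\Phi(Q(x))+\ln2 .$$

Next take $y=g^{-1}(x+1)$. By Lemma 2 with $G=1$, at least half of $M(y)$ comes from $x\le X\le x+2$. So $M(y)\le2e^{y(x+2)-x^2/2}\bar\Phi(Q(x))$, and

$$L^*(x)\ge xy-L(y)\ge x^2/2-\ln\bar\Phi(Q(x))-2y-\ln2 .$$

Thus $L^*(x)=x^2/2+Q(x)^2/2+O(n^2x)$. Rescaling gives the first part of (14).

Now let $x=s_{j+1}\zeta$. If $x$ is outside the gaps, (18) gives $Q(x)=T(x)\le t_0+n(x+1)$. Inside a gap, the same bound on $Q(x)$ follows from its left end. Since $n\rho=1+O(n^{-2})$, this proves the second part of (14).

Lemma 2 with $y=x$ gives $\mathbb Eg'(x+Z)=\mathbb E[Z(g(x+Z)-g(x))]=O(1)$, and hence $T(x)=O(nx)$. It also gives

$$B(x)=xg(x)-\tfrac12g(x)^2+O(x).$$

Let $x'=s_{j+1}\zeta'$. Only the incomplete gaps at the two ends contribute to $\int_x^{x'}(T-Q)$, so this integral is $O(ns_{j+1})$. Integrating (6), multiplying by $\rho/s_{j+1}^2$ and using (2), we get (15). ∎

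### Proof of Lemma 7

For $s\ge s_1$, $\delta=1/\omega$, $R\le1+\ln n$ and $\eta\le n^{-2.2}$, conditions (11) hold. The error in (12) is then at most

$$
n^{0.05}\,\eta\,(n^2\eta+N^{-1/2}). \tag{21}
$$

*Step 1: the reference solution.* Put $\nu=1/\ln\ln n$, $\delta_0=1/(2\nu\omega)$ and $R_j=(1-\delta_0)^{j-1}\ln n$. Since $J\le\omega$, we have $R_j\ge10$ for $j\le J+1$. Define $v_{j+1}^\circ=\mathcal R_jv_j^\circ$. We claim that

$$
|v_j^\circ|\le n^{-2.3}\nu^{j-1}\quad\text{on }|\zeta|\le R_j. \tag{22}
$$

Let $\eta$ be the bound at step $j$. On $|\zeta|\le R_{j+1}$, Cauchy's estimate gives

$$|\kappa D^2v_j^\circ|\le C\mu\delta_0^{-2}\eta\le CK^2\nu^2\eta .$$

The error (21) is at most $n^{-0.1}\eta$, and $\rho|t_0|/s_{j+1}\le n^{-2.4}\mu^j$. The sum is at most $\nu\eta$, which proves (22).

*Step 2: an upper bound on the trace.* Let $E_j=v_j-v_j^\circ$. Put $\delta_1=n^{-1/2}$ and $\delta_j=1/\omega$ for $j\ge2$. Let $\gamma_1=\frac1{100}$ and $\gamma_{j+1}=\gamma_j-10\delta_j$. For large $K$ we have $\gamma_{J+1}\ge\frac1{200}$. Take $I_j=[2,5]$ for $j\le J_0$, and $I_j=\{5\}$ afterwards. We prove by induction that, for an absolute constant $C_1\ge1$ and all $j\le J$,

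$$
|E_j|\le(C_1K^2)^{j-1}|E_1|\quad\text{on }I_j^{\gamma_j}. \tag{23}
$$

Assume (23) at step $j$. We have $(C_1K^2)^{J_0}\le e^{1.6\omega}$ and $(C_1K^2)^J\le e^{7.1\omega}$. So Lemma 5 ii) gives

$$
|E_j|\le e^{-\omega/4}\ \text{ on }I_j^{\gamma_j},\qquad |E_j|\le e^{-5.3\omega}\ \text{ on }\{5\}^{\gamma_j}. \tag{24}
$$

We check the hypotheses of Lemma 4. By (22) and (24), $|v_j|\le n^{-2.2}$ on $I_j^{\gamma_j}$. Hence $T(s_j\zeta)$ is strictly increasing on the real part of $I_j^{\gamma_j-\delta_j}$. By (13), rescaled gaps have length at most $1/s_j<\delta_j$. Since $T$ takes equal values at their ends, none meets $I_j^{\gamma_j-2\delta_j}$.

At the real points of this last set, therefore, $q_j=v_j$, and (14) gives $\pi_j=o(\delta_j^2)$. For real $\zeta\in I_j^{\gamma_j-3\delta_j}$, the concave function in (8) is larger at $z=\zeta$ than at $z=\zeta\pm\delta_j$. Its maximum lies between these points, so $\chi_j(\zeta)=o(\delta_j^2)$. Lemma 4 now gives

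$$
|u_j-\mathcal F_jv_j|+|v_{j+1}-\mathcal R_jv_j|\le e^{-n^{1.2}}\quad\text{on }I_j^{\gamma_{j+1}}. \tag{25}
$$

Fix $\zeta\in I_j^{\gamma_{j+1}}$, and let $A$ be the maximum of $|E_j|$ on the disc of radius $1/\omega$ about $\zeta$. Since $|E_1'/E_1|\le6\omega$ there,

$$A\le e^6(C_1K^2)^{j-1}|E_1(\zeta)|.$$

Put $\eta=2n^{-2.3}\nu^{j-1}+4e^{-\omega/4}$. Apply Lemma 3 to $v_j^\circ+zE_j$ for $|z|\le\eta/(2A)$, a disc of radius at least $2$. The error in (12) is holomorphic in $z$ and bounded by (21). By the Schwarz lemma, its values at $z=0$ and $z=1$ differ by at most $\xi_jA$, where

$$\xi_j=\nu^j+e^{-\omega/5}.$$

Together with (25), this yields

$$
|E_{j+1}-\kappa D^2E_j|\le C\xi_j(C_1K^2)^{j-1}|E_1|\quad\text{on }I_j^{\gamma_{j+1}}. \tag{26}
$$

Also $|\kappa D^2E_j(\zeta)|\le CK^2A$. These constants do not depend on $C_1$, so (23) holds at step $j+1$ if $C_1$ is large enough.

For $j\ge J_0$, both $1/s_j$ and the bound (22) are below $e^{-20\omega}$. Hence $|v_j|\le2e^{-5.3\omega}$ on $\{5\}^{\gamma_j}$. Now (14), (25) and the bound on $\mathcal F_jv_j$ in Lemma 3 give (16).

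*Step 3: a lower bound on the trace.* Apply the identity $\zeta F(\zeta)=5F(5)-\int_\zeta^5DF$ twice. It gives

$$\|F\|\le\omega^{-2}\|D^2F\|+3e^{5\omega}\big(|F(5)|+|DF(5)|/\omega\big).$$

Take $F=E_j$ with $j<J_0$. By (23), the boundary term is at most $C(C_1K^2)^{j-1}e^{-7\omega}$. Moreover, $\|E_1\|=e^{o(\omega)}$ and $\kappa\omega^2\ge K^2/3$. So (26) gives

$$\|E_j\|\le3K^{-2}\|E_{j+1}\|+C\xi_j(C_1K^2)^{j-1}\|E_1\|.$$

Iterating,

$$\|E_1\|\le(3K^{-2})^{J_0-1}\|E_{J_0}\|+C\|E_1\|\sum_{j<J_0}\xi_j(3C_1)^{j-1}.$$

The sum is $o(1)$, because $\nu\to0$ and $(3C_1)^{J_0}\le e^{\omega/10}$. Therefore $\|E_{J_0}\|\ge e^{1.3\omega}$. Finally, $\|v_{J_0}^\circ\|\le1$ and $q_{J_0}=v_{J_0}$ on $[2,5]$. ∎

### Proof of Lemma 8

Put $d=4/(J-J_0)$ and $p_j=1+(j-J_0)d$, so that $p_{J_0}=1$ and $p_J=5$. We have $1\le\omega d\le\frac32\ln K$. Let $a=K^{-1/2}$ and $\bar\zeta=5+\frac1{400}$. We prove by downward induction from $j=J$ to $j=J_0$ that

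$$
|\pi_j(\zeta)|\le an^{-2}e^{-\omega(\zeta-p_j)}\quad\text{on }[p_j,\bar\zeta]. \tag{27}
$$

The right side exceeds $e^{-4.1\omega}$. So the terms in (16) and the errors in (14)–(15) can always be absorbed. In particular, (27) holds for $j=J$.

Assume (27) for $j+1$, and write $p=p_{j+1}$. We first extend the bound slightly to the left of $p$. The function

$$F(\zeta)=\pi_{j+1}(\zeta)+\tfrac12(\zeta-p)^2$$

is convex. By (14) and $q_{j+1}=o(1)$, it is at most $Cn^{-2}$ for $|\zeta-p|\le1/n$. Since $|F(p)|\le an^{-2}$, convexity gives $|F(\zeta)-F(p)|\le C|\zeta-p|/n$ there. Now $nd\le\frac32K^{-1}\ln K$ is much smaller than $a$. Hence $|\pi_{j+1}|\le2an^{-2}$ on $[p-2d,p]$.

Let $W(\zeta)=\min(1,e^{-\omega(\zeta-p)})$. For $\zeta\ge p-2d$ we have $\int_\zeta^\infty W\le3dW(\zeta)$. By (14),

$$|q_{j+1}|\le Can^{-2}W\quad\text{on }[p-2d,\bar\zeta].$$

Lemma 1 gives $|u_j|\le C$, so the expression in brackets in (15) has modulus at least $|u_j|/3$. Using (15) with $\zeta'=\bar\zeta$, together with (16), we get

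$$|u_j|\le CadW\le1/\omega\quad\text{on }[p-2d,\ \bar\zeta+1/\omega].$$

Consequently each $\zeta\in[p-d,\bar\zeta]$ equals $z+u_j(z)$ for some $z$ with $|z-\zeta|\le1/\omega$. By (8), $|\pi_j'(\zeta)|=|u_j(z)|\le CadW(\zeta)$. Integrating from $\bar\zeta$ gives

$$|\pi_j(\zeta)|\le Cad^2e^{\omega d}\,e^{-\omega(\zeta-p_j)}\le\frac{C\ln^2K}{\sqrt K}\ an^{-2}e^{-\omega(\zeta-p_j)}.$$

For large $K$ this proves (27). At $j=J_0$, (14) and (27) give $|q_{J_0}(\zeta)|\le e^{-\omega(\zeta-1)}$ on $[2,5]$. ∎

### Proof of Theorem 1

i) Let $\Sigma(\alpha)=\{x:|\operatorname{Im}x|\le\alpha\operatorname{Re}x\}$, which contains $\{1\}^{2\alpha}$. We first describe one outward step.

Suppose that $T'=n(1+o(1))$ on $[0,1.9s]$. Suppose also that $|v_s|\le\eta$ on $[\frac12,\frac32]$ and on $\{1\}^{\gamma+10\delta}$, where $\gamma,\delta=o(1)$ and (11) holds with $R=7$. By Lemma 1 iii), the ends of a gap have ratio $1+o(1)$. So no gap meets $[0,3s/2]$.

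Let $\zeta$ be real with $|\zeta-1|\le\frac1{10}$. We estimate $M(s'\zeta)$ in three parts.

- By (9), the event $\frac12\le X/s\le\frac32$ contributes $\exp(N^2[\zeta^2/2+O(\eta)]+O(1))$.
- The event $X/s\le\frac1{100}$ contributes at most $e^{N^2\zeta/100}$.
- Cut the remaining range of $X/s$ into intervals $[z,z+\frac1{100}]$. By Lemma 1 iii), each contributes at most $\exp(N^2[\zeta(z+\frac1{100})-(1-o(1))z^2/2])$. Their sum is at most $\exp(N^2[\zeta^2/2-0.05])$.

Thus $\chi_s(\zeta)=O(\eta+N^{-2})=o(\delta^2)$. Lemmas 3 and 4 now give

$$
|v_{s'}|\le\rho|t_0|/s'+C\mu\eta/\delta^2+e^{-\sqrt N/5}\quad\text{on }\{1\}^\gamma. \tag{28}
$$

Put $\alpha_k=\frac1{40}\ln^{-6}n-5k(\ln n)/n$. We claim that, for $0\le k\le n/(400\ln^7n)$,

$$
|\rho T(x)-x|\le n^{-2.3}\operatorname{Re}x\qquad\text{for }x\in\Sigma(\alpha_k),\quad n^{1.495}\le\operatorname{Re}x\le n^{3.5+k}. \tag{29}
$$

In this range $\alpha_k\ge\alpha_0/2$. Lemma 1 ii), Lemma 5 i) and Cauchy's estimate give $\rho T'=1+O(n^{-0.4})$ on $[0,0.95n^{1.51}]$. Whenever (29) holds, the same estimate extends to $[0,\frac12n^{3.5+k}]$. This supplies the hypothesis on $T'$ at each step.

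For $k=0$, use Lemma 5 i) and (28) with

$$2n^{-0.51}\le s\le\tfrac12n^{1.51},\qquad \eta=2n^{-0.45},\qquad \gamma=\delta=2\alpha_0 .$$

To pass from $k$ to $k+1$, use (28) with

$$n^{3.5}\le s'\le n^{4.5+k},\qquad \eta=2n^{-2.3},\qquad \delta=(\ln n)/n,\qquad \gamma=2\alpha_{k+1}.$$

In both cases the right side of (28) is at most $n^{-2.3}$. This proves (29).

For the largest $k$, we have $n^k\ge\exp(n/\ln^7n)$. No gap meets $[0,n^k]$, and $T(n^k)\ge n^k$. So $X=T^{-1}$ on $(\beta,n^k)$. There $a_L$ is analytic, with $a_L'=1/(\sigma T')=r(1+O(n^{-0.4}))$.

ii) Lemmas 7 and 8 contradict each other, so (13) fails. A gap longer than $1$ therefore meets $[s_1/2,s_{J+2}]$. By Lemma 1 iii), it belongs to a type $t\le2ns_{J+2}<\exp(C_0n\ln n)$.

iii) Take a gap of length $\ell>1$ with midpoint $x\ge n^{1.4}$, such as the one just found. Let $y=g^{-1}(x)$ and $G=2\ell$. By Lemma 1, $\ell\le Cx/n$ and $y\ge n^2x/C$, so $y\ge n^{3.3}$ and $G\le y/n$.

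We have $\mathbb P_y(|X-g(y)|<G/4)=0$. By Lemma 2, a gap longer than $2\ell$ meets $[y/2,2y]$. Its midpoint again exceeds $n^{1.4}$, so the argument can be repeated indefinitely. ∎

### Proof of Theorem 2

As in [11], we find a set that is invariant under the best response, but we ask for no smoothness. Let $m_0=\mathbb E|\theta|$. Let $\mathcal K$ consist of the odd nondecreasing functions $f$ for which $m_f=\mathbb E[f(\theta)\mid\theta>0]$ satisfies

$$|m_f-m_0|\le\sigma/4,\qquad |f(\theta)-m_f|\le2r(\sigma+\theta)\quad(\theta>0).$$

This set is nonempty and convex. It is compact in $L^2(N(0,\sigma^2))$, by Helly's theorem and dominated convergence.

Let $f\in\mathcal K$. Given $\theta>0$, the variable $Y=f(\theta)-m_f$ is centered and sub-Gaussian with parameter $C/n$. The convex function $\ln\mathbb E[e^{yY-Y^2/2}\mid\theta>0]$ therefore lies between $-C/n^2$ and $Cy^2/n^2$, and its derivative is $O((1+|y|)/n^2)$.

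Since $f\ge\sigma/2$ for $\theta>0$, an observation $y\ge1$ gives each negative action at most $e^{-\sigma y}$ times the weight of its mirror image. So the follower's response is odd and increasing, and

$$|a_F(y)-m_f|\le C(1+|y-m_f|)/n^2\qquad(y\ge1).$$

Consider a state $\theta>0$. By symmetry its best responses are nonnegative. An action in $[0,m_f/2]$ has estimation error at least $\sigma^2/C$, and is therefore worse than the action $m_f$.

For an action $m_f+x$ with $x\ge-m_f/2$, the loss has the form (5), with $x^*=r(\theta-m_f)$ and

$$|B(x)|\le C(|x|+x^2+n^{-2})/n^2\le C(x^2+n^{-2})/n .$$

Comparing a minimizer with $x^*$ shows that every best response satisfies

$$\tilde f(\theta)=m_f+r(\theta-m_f)+O\big(n^{-1/2}r(\sigma+\theta)\big).$$

Hence $m_{\tilde f}-m_0=(1-r)(m_f-m_0)+o(r\sigma)$, and $\tilde f\in\mathcal K$.

The best response is unique outside a countable set, by monotonicity. If $f_i\to f$ in $\mathcal K$, the follower's responses converge pointwise under a common linear bound. The leader's losses then converge locally uniformly, so $\tilde f_i\to\tilde f$ almost everywhere and in $L^2$.

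Schauder's theorem gives a fixed point, whose right-continuous version is an equilibrium. It jumps by at least $\sigma$ at $0$, and $f(\theta)-f(0+)\le4r(\sigma+\theta)$. ∎

### Proof of Theorem 3

For $m\ge5$, Lemma 1(iv) of [11] gives the following bounds for the Lloyd–Max quantizer:

$$
x_1^{\rm Q}\le\frac{\sigma\sqrt{2\pi e}}{2m},\qquad
c_m^{\rm Q}\le\sigma\big(2\sqrt{2\ln m+1.4}+1.45\big),\qquad
x_m^{\rm Q}\ge\frac\sigma{2\sqrt{2\ln m+6}}.
$$

For admissible $m$, the first gives $m\le\sigma$. For $a_L\in\tilde A_L^m$, the second then gives $0\le b_m\le C\sigma\sqrt{\ln\sigma}$. The slope is at most $2r$ on $(c_{m-1},b_m)$ and on $(b_m,\theta_0)$. So the jump at $b_m$ is at least

$$(1-2r)(2x_m^{\rm Q}-5.8)\ge\frac{\sigma}{C\sqrt{\ln\sigma}}.$$

Thus Property 1 holds with $b=b_m$. The slope bound up to $\theta_0$ and the linear bound beyond it give $a_L(\theta)-a_L(b_m+)\le3r(\theta-b_m)$, which implies Property 2. Since $\sigma\le n\le2\sigma$, Theorem 1 proves all the claims. ∎
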